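# Spectral Bandits for Sparse Graph Functions: Symmetry Removes the Size of the Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph function is sparse if it is a combination of a few Laplacian eigenvectors. We ask whether a bandit algorithm that is not told which ones can find a nearly best node with a number of pulls that does not depend on the number of nodes $N$. Existing sparse bandit bounds pay at least a factor $\log N$, as does any method that estimates the function. We show that on every vertex-transitive graph $\tilde O(k^3/\epsilon^2)$ pulls suffice for accuracy $\epsilon$, where $k$ is the total dimension of the eigenspaces involved and the hidden factor is polylogarithmic in $k/\epsilon$ only. The algorithm does not know $k$ and computes no eigenvector. The rate is optimal, since on long cycles every adaptive algorithm needs $\Omega(k^3/\epsilon^2)$ pulls. Without symmetry the statement fails: some graphs whose eigenvectors have only entries $\pm1$ require $e^{\Omega(k)}$ pulls.

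## 1 Introduction

A *sparse graph function* is a function on the nodes of a graph that lies in the span of a few eigenvectors of the Laplacian. The eigenvalues involved need not be small. Examples are sums of a few waves on a lattice, payoffs with a few interactions between binary options, and scores of rankings that add one term per position. In the last two examples the number of nodes is exponential in the size of the problem, so even $\log N$ is large.

Valko et al. (2014) introduced spectral bandits in order to obtain regret that is independent of $N$. They treat smooth functions, observe that a known set of $k$ eigenvectors gives an ordinary linear bandit, and propose the sparse setting as future work. We ask whether their goal can be met literally when the eigenvectors are unknown:

> Can a combination of $k$ unknown eigenvectors be maximized with $\mathrm{poly}(k/\epsilon)$ pulls, however large the graph is? If so, what is the right power of $k$?

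The usual approach is to estimate the function and then maximize the estimate. This cannot work here. By Fano's inequality, estimating even one cosine of unknown frequency on a cycle takes $\Omega(\log N)$ pulls.

We show that the answer is nevertheless yes on every vertex-transitive graph, and that the right power is three. Our algorithm learns the reward only along short products of about $k$ random automorphisms. These products reach a nearly optimal node, and the rewards along them can be described with $\tilde O(k^2)$ bits, whatever the group is. The matching lower bound rests on a new potential function that controls what adaptive sampling reveals about an unknown frequency.

## 2 Setting

Let $\mathcal G$ be a weighted graph with node set $\mathcal V$, $|\mathcal V|=N$, and Laplacian $\mathcal L$. The graph is *vertex-transitive* if a group $\Gamma$ of weight-preserving permutations acts transitively on $\mathcal V$. Cycles, periodic lattices, hypercubes and all other Cayley graphs are examples. The learner knows $\Gamma$. We write $\|h\|_2^2=N^{-1}\sum_v h(v)^2$.

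**Definition 1.** The class $\mathcal F_k$ consists of the functions $f:\mathcal V\to[-1,1]$ that lie in a sum of eigenspaces of $\mathcal L$ of total dimension at most $k$.

Multiplicities have to be counted. On the complete graph, the centered indicator of any node is a single eigenvector.

At time $t\le T$ the learner pulls a node $v_t$ and observes $r_t=f(v_t)+\eta_t$, where $|f|\le1$. The noise is 1-sub-Gaussian given everything that precedes it. After $T$ pulls the learner recommends a node $\hat v$. The simple and the cumulative regret are
$$S_T=\max_v f(v)-\mathbb E f(\hat v),\qquad R_T=T\max_v f(v)-\mathbb E\sum_{t=1}^T f(v_t).$$
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3 Related Work

The guarantees for spectral bandits (Valko et al., 2014; Kocák et al., 2020) depend on an effective dimension and on the Laplacian energy of $f$. A single bounded eigenvector can have energy of order $N$, so these guarantees do not answer our question.

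The closest setting is that of sparse linear bandits, with ambient dimension $N$. Abbasi-Yadkori et al. (2012) obtain regret $\tilde O(\sqrt{kNT})$. For bounded and well-conditioned features, the estimators of Hao et al. (2020) and Jang et al. (2022) find an $\epsilon$-optimal arm with $O(k^2\log N/\epsilon^2)$ pulls, and give $R_T=O((k^2\log N)^{1/3}T^{2/3})$. The lower bounds in these two papers use specially built action sets, and the stronger one has order $(kT)^{2/3}$. On vertex-transitive graphs we replace $\log N$ by $\tilde O(k)$. We also prove that the factor $\log N$ is necessary until it reaches $k$.

Chen et al. (2016) interpolate signals with $k$ unknown frequencies, at a cost that is logarithmic in the bandwidth. Query bounds free of the domain size are known in property testing, where Gopalan et al. (2011) test and implicitly learn Fourier-sparse Boolean functions on the hypercube. Our algorithm is an implicit learner in a similar sense, but it works for noncommutative groups and attains the optimal rate under noise.

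We borrow several ideas. Covering a group by random subproducts goes back to Erdős and Rényi (1965). The first step of Lemma 3 adapts a shift argument used for exponential sums (Borwein and Erdélyi, 2000). Its second step is a determinant version of the principle that a random walk with slowly growing entropy is almost invariant (Kaimanovich and Vershik, 1983). Lemma 4 uses three published theorems on finite groups, and Lemma 5 is standard.

## 4 Sparse Spectral Bandits

### 4.1 Words and models

Fix integers $k,n\ge1$ and put
$$m=\lceil (k+1)\log_2(3n)\rceil,\qquad \ell=\lceil 48km^2(2m+1)\log(1+n)\rceil .$$
A *word* is a finite sequence $w=(i_1,\dots,i_j)$ of letters from $\{0,\pm1,\dots,\pm m\}$. Given elements $g_1,\dots,g_m$ of any group, let $g_0$ be the identity, $g_{-i}=g_i^{-1}$ and $g_w=g_{i_1}\cdots g_{i_j}$.

Let $\mathcal I$ be the set of the $2^m$ subsequences of $(1,\dots,m)$. Let $\mu$ be the law of a word whose length is uniform on $\{0,2,\dots,2\ell-2\}$ and whose letters are independent and uniform. We write $\|h\|_\mu^2=\mathbb E_{w\sim\mu}h(w)^2$.

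**Definition 2.** A *model* is a function from words to $[-1,1]$ of the form $F(w)=\langle\theta,U_w\phi\rangle$, where $U_1,\dots,U_m$ generate a finite subgroup of the orthogonal group $O(k)$, $\|\theta\|\le1$ and $\|\phi\|^2\le k$.

Let $\mathcal N$ be a smallest set of models such that every model is within $1/n$ of one of them on all words of length at most $2\ell$. This set depends only on $k$ and $n$.

### 4.2 OrbitSearch

> **Algorithm 1: OrbitSearch**
>
> **Stage$(k,n)$:**
> 1. Draw a node $o$ and elements $g_1,\dots,g_m\in\Gamma$, independently and uniformly.
> 2. For $t=1,\dots,n$, draw $w_t\sim\mu$, pull $g_{w_t}o$ and observe $r_t$.
> 3. Let $\hat F$ minimize $\sum_t(r_t-F(w_t))^2$ over $F\in\mathcal N$.
> 4. Return $g_{\hat w}o$, where $\hat w$ maximizes $\hat F$ over $\mathcal I$.
>
> **Run with budget $T$:**
> 1. Set $J=\lceil\log_2T\rceil$ and $n=\lfloor T/(2J)\rfloor$.
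> 2. Call Stage$(2^j,n)$ for $j=1,\dots,J$.
> 3. Pull each returned node $n$ times and recommend the one with the best average.

The guarantee also covers rewards that are only approximately sparse.

**Theorem 1.** *Let $\mathcal G$ be vertex-transitive, $T\ge8$ and $f:\mathcal V\to[-1,1]$. For every $k\ge1$ and every $f_0\in\mathcal F_k$, OrbitSearch satisfies*
$$S_T\le C\left(\frac{k^{3/2}\log^2T}{\sqrt T}+\sqrt k\,\|f-f_0\|_2+\|f-f_0\|_\infty\right).$$
*In particular, if $f\in\mathcal F_k$ and $0<\epsilon\le1$, then $O(k^3\epsilon^{-2}\log^4(2k/\epsilon))$ pulls give $S_T\le\epsilon$. If moreover $k$ is known, exploring with OrbitSearch and then committing gives $R_T\le CkT^{2/3}\log^{4/3}T$.*

**Remark 1.** The proof uses only that $|f_0|\le1$ and that $f_0$ lies in a $\Gamma$-invariant space of dimension at most $k$. On periodic lattices and hypercubes it therefore covers any $k/2$ real Fourier modes, regardless of eigenvalue multiplicities.

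### 4.3 Lower bounds

The power $k^{3/2}$ cannot be improved, even on a cycle.

**Theorem 2.** *There is an absolute constant $k_0$ such that the following holds for $k\ge k_0$, $N\ge k^{10}$ and $T\ge1$. On the cycle with $N$ nodes and standard Gaussian noise, every algorithm has, for some $f\in\mathcal F_k$,*
$$S_T\ge c\min\left\{1,\ k\sqrt{\frac{\min\{k,\log N\}}{T}}\right\}.$$
*The same lower bound holds for $R_T/T$.*

Thus, on long cycles, cumulative regret stays linear up to a horizon of order $k^3$. By Theorem 1, no vertex-transitive graph keeps it linear for longer, up to logarithmic factors.

**Remark 2.** For smaller graphs Theorem 2 is matched by the classical method. The class $\mathcal F_k$ has a $1/T$-net in the supremum norm with at most $(N+1)^k(3T)^k$ elements. By Lemmas 1 and 5 below, uniform sampling and least squares over this net give $S_T\le Ck\sqrt{\log(NT)/T}$.

Hence, in the range of Theorem 2 and for small $\epsilon$, the hardest vertex-transitive graph on $N$ nodes requires
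$$k^2\min\{k,\log N\}/\epsilon^2$$
pulls, up to factors polylogarithmic in $k/\epsilon$. If the eigenspaces were known, the same method would need only $\tilde O(k^2/\epsilon^2)$ pulls.

Existing sparse bandit analyses use boundedness and conditioning of the features. The next theorem shows that these two properties cannot yield Theorem 1.

**Theorem 3.** *For every $k$ there is a weighted graph with simple Laplacian spectrum and an eigenbasis with entries $\pm1$ that has the following property. Even without noise, every algorithm with $T+1\le e^{k/8}/4$ has $S_T\ge1/4$ for some $f\in\mathcal F_k$.*

### 4.4 Scalability and computational complexity

OrbitSearch accesses the graph only by sampling automorphisms and applying them to a node. It reads no edges and needs no eigendecomposition. However, steps 3 and 4 of a stage are exhaustive searches over sets of size $\exp(\tilde O(k^2))$ and $\exp(\tilde O(k))$. Our results concern the number of pulls, and we do not claim polynomial running time.

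## 5 Analysis

The upper bound has three ingredients. The words in $\mathcal I$ reach a nearly optimal node (Section 5.1). A small error under $\mu$ forces a small error on all of $\mathcal I$ (Section 5.2). There are few models (Section 5.3). Section 5.4 combines them, and Sections 5.5 and 5.6 prove the lower bounds. All lemmas are proved in the supplementary material.

### 5.1 Random subproducts

Automorphisms commute with $\mathcal L$. Every sum of eigenspaces is therefore invariant under $h\mapsto h\circ g$ for $g\in\Gamma$.

**Lemma 1.** *Every $h$ in a $\Gamma$-invariant space of dimension $D$ satisfies $\|h\|_\infty^2\le D\|h\|_2^2$. If $f_0\in\mathcal F_k$, then $w\mapsto f_0(g_wo)$ is a model for every choice of $o,g_1,\dots,g_m$.*

**Lemma 2.** *If $f_0\in\mathcal F_k$ and $o,g_1,\dots,g_m$ are independent and uniform, then*
$$\mathbb E\max_{w\in\mathcal I}f_0(g_wo)\ge\max_v f_0(v)-2/n.$$

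### 5.2 A universal design

In a commutative group one could sample from a long box of exponents, which is almost invariant under the generators. A free group on several generators has no almost invariant distribution. The next lemma needs only an almost invariant covariance matrix, and a determinant argument provides one.

**Lemma 3.** *Let $h(w)=\langle\theta,U_w\phi\rangle$ with arbitrary $U_1,\dots,U_m\in O(2k)$, $\|\theta\|^2\le2$ and $\|\phi\|^2\le2k$. Then*
$$\max_{w\in\mathcal I}h(w)^2\le4ek\left(\|h\|_\mu^2+1/n\right).$$

### 5.3 The number of models

A model has about $mk^2=\tilde O(k^3)$ real parameters. Because its matrices generate a finite group, it has a shorter description.

**Lemma 4.** $\log|\mathcal N|\le Ck^2\log^3(2kn)$.

The theorems used for Lemma 4 rely on the classification of finite simple groups. Counting parameters instead gives an elementary version of Theorem 1 with $k^2$ in place of $k^{3/2}$, still free of $N$.

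**Lemma 5.** *Let $\mu$ be any distribution on a finite set, and let $F^*$ and all members of a finite class $\mathcal N$ take values in $[-1,1]$. Given $n$ independent draws from $\mu$ with noisy values of $F^*$, the least-squares fit $\hat F\in\mathcal N$ satisfies*
$$\mathbb E\|\hat F-F^*\|_\mu^2\le\frac{16\log|\mathcal N|}{n}+4\min_{F\in\mathcal N}\|F-F^*\|_\mu^2 .$$

### 5.4 Regret of OrbitSearch

*Proof of Theorem 1.* Consider Stage$(k,n)$, and put $F^*(w)=f(g_wo)$ and $F_0(w)=f_0(g_wo)$. Each $g_wo$ is a uniform node, so $\mathbb E\|F^*-F_0\|_\mu^2=\|f-f_0\|_2^2$. By Lemma 1, some member of $\mathcal N$ is within $1/n$ of $F_0$ on the support of $\mu$. Applying Lemma 5 conditionally on $o,g_1,\dots,g_m$, and then Lemma 4, we obtain
$$\mathbb E\|\hat F-F_0\|_\mu^2\le C\left(\frac{k^2\log^3(2kn)}{n}+\|f-f_0\|_2^2\right).\tag{1}$$

By the choice of $\hat w$,
$$\max_{\mathcal I}F_0-F_0(\hat w)\le2\max_{\mathcal I}|\hat F-F_0|.$$
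Taking direct sums shows that $\hat F-F_0$ has the form required in Lemma 3. By that lemma, (1) and Lemma 2, the node returned by the stage has expected gap
$$\max_vf(v)-\mathbb Ef(g_{\hat w}o)\le 2\|f-f_0\|_\infty+C\sqrt{\frac{k^3\log^3(2kn)}{n}}+C\sqrt k\,\|f-f_0\|_2 .\tag{2}$$

The theorem is trivial if $k>T$. Otherwise one stage is run with a parameter $k'\in[k,2k]$, and $f_0\in\mathcal F_{k'}$. The final selection loses at most $2\sqrt{2\log(2J)/n}$ in expectation against the node returned by this stage. Since $n\ge cT/\log T$, the bound on $S_T$ follows from (2).

For cumulative regret, explore for $T_0=\lceil kT^{2/3}\log^{4/3}T\rceil$ rounds. If $T_0\ge T$ the claim is trivial. Otherwise $R_T\le2T_0+TS_{T_0}\le CT_0$. ∎

### 5.5 Lower bound on cycles

We hide a peak by making $s$ cosines of amplitude $\delta$ tend to align at one point. The difficulty is that the cosines jointly determine this point, so the learner might use some of them to decide where to probe another. We handle this with weights that depend on the pulled points only, and are therefore the same for every cosine.

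Put
$$s=\lfloor k/2\rfloor,\qquad q=\min\{N,\lfloor e^{s/256}\rfloor\},\qquad M=\lfloor q/s^2\rfloor .$$
For $k_0$ large we have $q\ge s^{10}$ and $q/M\le2s^2$. Let $\nu$ be the uniform law of $\xi=(a,b)$ on $\{1,\dots,M\}\times\mathbb Z_q$. For $x\in\mathbb Z_q^2$ and $u\in\mathbb Z_q$, define
$$\chi_x(\xi)=e^{2\pi i\langle x,\xi\rangle/q},\qquad \psi_u(\xi)=\operatorname{Re}\chi_{(u,1)}(\xi)=\cos\frac{2\pi(au+b)}q .$$
Given sequences $u_t\in\mathbb Z_q$ and $Y_t\in\mathbb R$, define a likelihood ratio and its Fourier coefficients by
$$L_t(\xi)=\prod_{\tau\le t}\exp\left(\delta Y_\tau\psi_{u_\tau}(\xi)-\tfrac12\delta^2\psi_{u_\tau}(\xi)^2\right),\qquad A_t(x)=\int L_t\chi_x\,d\nu .$$
Let $(p_l)_{l\in\mathbb Z}$ be the probability distribution proportional to $1/(1+l^2)$. The weights are
$$\omega_0(x)=|A_0(x)|^2+q^{-2},\qquad \omega_t(x)=\omega_{t-1}(x)+\delta^2\sum_lp_l\,\omega_{t-1}\big(x+l(u_t,1)\big).$$

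**Lemma 6.** *Let $\delta\le1$. Suppose that each $u_t$ is determined by the past and each $Y_t$ is standard Gaussian given the past. Then, for an absolute constant $C_1\ge1$,*
$$\sum_x\omega_T(x)\le3s^2e^{\delta^2T},\qquad \mathbb E\sum_x\frac{|A_T(x)|^4}{\omega_T(x)}\le2s^2e^{C_1\delta^2T}.$$

*Proof of Theorem 2.* Choose
$$\delta=\min\left\{\frac1s,\sqrt{\frac{\log q}{40C_1T}}\right\},$$
so that $e^{C_1\delta^2T}\le q^{1/40}$. Below, $o(1)$ tends to zero as $k\to\infty$, uniformly in $N$, $T$ and the algorithm.

*The instance.* Draw $z$ uniformly from $\mathbb Z_q$. Then draw $\xi_j=(a_j,b_j)$, $j=1,\dots,s$, independently from the probability measure $d\nu_z=(1+\psi_z)\,d\nu$. For real $u$ and for nodes $v\in\{0,\dots,N-1\}$, let
$$H(u)=\delta\sum_{j=1}^s\cos\frac{2\pi(a_ju+b_j)}q,\qquad f(v)=H(qv/N).$$
Each summand of $f$ lies in an eigenspace of the cycle, and these have dimension at most two. Also $|f|\le s\delta\le1$, so $f\in\mathcal F_k$.

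*The peak.* For $u\in\mathbb Z_q$,
$$\int\psi_u\,d\nu_z=\frac1{2M}\sum_{a=1}^M\cos\frac{2\pi a(u-z)}q .$$
This equals $1/2$ at $u=z$. Call $u$ *far* if its cyclic distance $d$ from $z$ is at least $4s^2$. For far $u$, summing the geometric series bounds the expression by $q/(4Md)\le1/8$. By Hoeffding's inequality, with probability at least $1-qe^{-s/128}=1-o(1)$,
$$H(z)\ge\tfrac38s\delta\quad\text{and}\quad H(u)\le\tfrac14s\delta\ \text{ for all far }u.\tag{3}$$

*Rounding.* The map $u(v)=\lfloor qv/N\rfloor$ is onto $\mathbb Z_q$. Since $|H'|\le2\pi\delta sM/q$, we have
$$|f(v)-H(u(v))|\le2\pi\delta/s.\tag{4}$$
Consider the rounded experiment, in which a pull of $v_t$ has mean $H(u_t)$ with $u_t=u(v_t)$. For fixed parameters, its Kullback–Leibler divergence from the true experiment is at most $2\pi^2\delta^2T/s^2=O(1/s)$. By Pinsker's inequality, the two experiments differ by $o(1)$ in total variation.

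*The peak is not found.* Work in the rounded experiment. Let $\mathbb P_z^j$ be its law when $\xi_1,\dots,\xi_j$ are drawn from $\nu_z$ and the others from $\nu$. Define
$$B_z=\{\omega_T(z,1)\le q^{-3/4}\ \text{ and }\ u(\hat v)\text{ is far from }z\}.$$
This event depends only on the pulls and the recommendation. The law $\mathbb P_z^0$ does not depend on $z$. By the first bound of Lemma 6, on every run the fraction of $z$ for which $B_z$ fails is at most
$$3s^2q^{1/40-1/4}+8s^2/q=o(1).$$
Hence $q^{-1}\sum_z\mathbb P_z^0(B_z)=1-o(1)$.

Fix $z$ and $j$. Let $\mathbb E'$ refer to the experiment in which the $j$-th cosine is deleted and the others are drawn as under $\mathbb P_z^j$. Let $Y_t$ be the noise in this experiment. Then $L_T(\xi)$ is the likelihood ratio for restoring the $j$-th cosine with parameter $\xi$. Therefore
$$\mathbb P_z^j(B_z)-\mathbb P_z^{j-1}(B_z)=\mathbb E'\Big[1_{B_z}\int L_T\psi_z\,d\nu\Big]=\mathbb E'\big[1_{B_z}\operatorname{Re}A_T(z,1)\big].$$
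By Jensen's inequality, the definition of $B_z$ and the second bound of Lemma 6, this has absolute value at most $(2s^2q^{1/40-3/4})^{1/4}$. Summing over $j\le s$ and using $s\le q^{1/10}$ gives
$$|\mathbb P_z^s(B_z)-\mathbb P_z^0(B_z)|\le(2q^{-1/8})^{1/4}=o(1).$$

*Conclusion.* In the true experiment, with probability $1-o(1)$, the point $u(\hat v)$ is far and (3) holds. By (4), the gap of $\hat v$ is then at least $s\delta/8-4\pi\delta/s$. For $k_0$ large, the simple regret averaged over the instance is thus at least $s\delta/20$. Since $\log q\ge c\min\{k,\log N\}$, the bound on $S_T$ follows.

Finally, recommending the node pulled in a uniformly random round gives $S_T=R_T/T$, which proves the last claim. ∎

### 5.6 Lower bound without symmetry

*Proof of Theorem 3.* Let $p\equiv3\pmod4$ be prime, and let $\sigma$ be the Legendre symbol with the convention $\sigma(0)=-1$. On $\mathcal V=\mathbb F_p\cup\{\infty\}$ define, for $a\in\mathbb F_p$,
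$$h_a(v)=\sigma(v+a),\qquad h_a(\infty)=1.$$
Together with the constant vector, these form an orthogonal basis (Paley, 1933). Choose distinct $\lambda_a$ close to one and set $\mathcal L=N^{-1}\sum_a\lambda_ah_ah_a^{\mathsf T}$. This matrix has zero row sums. It is close to $I-N^{-1}\mathbf 1\mathbf 1^{\mathsf T}$, so its off-diagonal entries are negative. It is therefore a Laplacian with simple spectrum.

We use a standard consequence of the character sum bound of Weil (1948). For distinct $v_1,\dots,v_t\in\mathbb F_p$ and uniform $a$, each value of $(\sigma(v_i+a))_{i\le t}$ has probability $2^{-t}+O_t(p^{-1/2})$, uniformly in the $v_i$. With an independent uniform sign $\beta$, the same holds for $(\beta h_a(v_i))_{i\le t}$, even if one $v_i$ is $\infty$.

Let $f=k^{-1}\sum_{j\le k}\beta_jh_{a_j}$ with independent uniform $a_j$ and $\beta_j$, and let $p\to\infty$ with $k$ fixed. With probability $1-o(1)$ the $a_j$ are distinct. In that case the estimate above, with the roles of $a$ and $v$ exchanged, gives $\max f=1$.

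Fix the internal randomness of the algorithm, count its recommendation as a pull, and reveal all $k$ summands at every pull. We may assume that it pulls $T+1$ distinct nodes. A table of answers determines these nodes, so each table has probability $2^{-k(T+1)}+o(1)$. By Hoeffding's inequality, some pulled node has $f\ge1/2$ with probability at most $(T+1)e^{-k/8}+o(1)\le1/4+o(1)$. The average simple regret is therefore at least $3/8-o(1)$, which exceeds $1/4$ for large $p$. ∎

## 6 Conclusion

On a vertex-transitive graph, a reward in $k$ unknown spectral dimensions can be maximized with $\tilde O(k^3/\epsilon^2)$ pulls, although the reward itself cannot in general be estimated at a cost free of $N$. Cycles show that this rate is optimal up to logarithmic factors. Graphs with flat eigenvectors but without the symmetry can be exponentially harder.

For cumulative regret on long cycles, our bounds $\tilde O(kT^{2/3})$ and $\Omega(\min\{T,k^{3/2}\sqrt T\})$ identify the horizon at which learning starts, but they do not match beyond it. We also do not know what can be achieved in polynomial time.

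## Supplementary Material

### Random subproducts

*Proof of Lemma 1.* Choose a basis of the invariant space that is orthonormal for $\|\cdot\|_2$, and let $x_v\in\mathbb R^D$ list its values at $v$. Invariance gives $x_{gv}=\rho(g)x_v$ for a homomorphism $\rho:\Gamma\to O(D)$. By transitivity, $\|x_v\|^2$ is constant and so equals its average $D$. Every $h$ in the space is $\langle\theta,x_v\rangle$ with $\|\theta\|=\|h\|_2$. The first claim follows by Cauchy–Schwarz.

For the second claim, take $h=f_0$, $U_i=\rho(g_i)$ and $\phi=x_o$. The $U_i$ lie in the finite group $\rho(\Gamma)$. If $D<k$, pad the matrices with an identity block and the vectors with zeros. ∎

*Proof of Lemma 2.* The translates $f_0\circ g$ lie in the unit ball, for the supremum norm, of a space of dimension at most $k$. By comparing volumes, a maximal family of translates $f_0\circ\gamma$ at mutual distance greater than $1/n$ has at most $(1+2n)^k\le(3n)^k$ members.

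Let $B=\{g:\|f_0\circ g-f_0\|_\infty\le1/n\}$. By maximality, the sets $B\gamma$ cover $\Gamma$, so $|B|\ge(3n)^{-k}|\Gamma|$. If $v^*$ maximizes $f_0$ and $g\in B$, then $gv^*$ is $1/n$-optimal. A uniform $g$ gives a uniform node $gv^*$. Hence the fraction $\alpha$ of $1/n$-optimal nodes is at least $(3n)^{-k}$.

Take distinct $w,w'\in\mathcal I$. The node $g_wo$ is uniform and independent of $(g_1,\dots,g_m)$. The element $g_{w'}g_w^{-1}$ is uniform in $\Gamma$, because some $g_i$ occurs in it exactly once. Thus $g_{w'}o=(g_{w'}g_w^{-1})g_wo$ is uniform and independent of $g_wo$.

By Chebyshev's inequality, none of these $2^m$ pairwise independent nodes is $1/n$-optimal with probability at most $1/(\alpha2^m)\le1/(3n)$. The expected loss is at most $1/n+2/(3n)\le2/n$. ∎

### A universal design

*Proof of Lemma 3.* Put $D=2k$ and $\lambda=1/n$. Let $W_j$ be a uniform word of length $j$, and define
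$$V_j=\lambda I+\mathbb E\,U_{W_j}\phi\phi^{\mathsf T}U_{W_j}^{\mathsf T}.$$

*Step 1: even lengths control the starting point.* The matrix $U=U_{W_j}$ has the same law as $U^{\mathsf T}$, so $V_{2j}=\mathbb E\,U^{\mathsf T}V_jU$. For any vector $x$,
$$|\langle x,\phi\rangle|=|\langle Ux,U\phi\rangle|\le\|Ux\|_{V_j}\|U\phi\|_{V_j^{-1}} .$$
Taking expectations and using Cauchy–Schwarz gives
$$\langle x,\phi\rangle^2\le\|x\|_{V_{2j}}^2\operatorname{tr}\big(V_j^{-1}(V_j-\lambda I)\big).$$
Hence
$$\phi\phi^{\mathsf T}\preceq D\,V_{2j}.\tag{5}$$

*Step 2: most covariances are almost invariant.* We have $V_{j+1}=(2m+1)^{-1}\sum_{|i|\le m}U_iV_jU_i^{\mathsf T}$. Let
$$\Delta_j=\log\frac{\det V_{j+1}}{\det V_j},\qquad K_i=V_{j+1}^{-1/2}U_iV_jU_i^{\mathsf T}V_{j+1}^{-1/2}.$$
The $K_i$ average to $I$, and each has log-determinant $-\Delta_j$. Summing over all $i$ and all eigenvalues $e^y$ of $K_i$ gives
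$$\sum(e^y-1-y)=(2m+1)\Delta_j.\tag{6}$$
All terms on the left are nonnegative, so $\Delta_j\ge0$. Since $V_0\succeq\lambda I$ and $\operatorname{tr}V_j\le D(1+\lambda)$, we also have $\sum_j\Delta_j\le D\log(1+n)$.

Call $j$ *good* if $(2m+1)\Delta_j<1/(12m^2)$. By the choice of $\ell$, at most $\ell/2$ indices are not good. The function $e^y-1-y$ is at least $y^2/3$ on $[-1,1]$ and increases away from zero. For good $j$, equation (6) therefore gives $|y|\le1/(2m)$ for every eigenvalue. Applying this to $K_i$ and to $K_0$ yields
$$U_iV_jU_i^{\mathsf T}\preceq e^{1/(2m)}V_{j+1}\preceq e^{1/m}V_j .$$
Words in $\mathcal I$ have at most $m$ letters, so by iteration $U_wV_jU_w^{\mathsf T}\preceq eV_j$ for all $w\in\mathcal I$.

*Step 3: averaging.* For $w\in\mathcal I$ and good even $j$, inequality (5) and Step 2 give
$$h(w)^2\le D\,\theta^{\mathsf T}U_wV_jU_w^{\mathsf T}\theta\le eD\left(\mathbb E\,h(W_j)^2+2\lambda\right).$$
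At least half of the indices $0,2,\dots,2\ell-2$ are good. Averaging over them gives $h(w)^2\le eD(2\|h\|_\mu^2+2\lambda)$. ∎

### The number of models

An irreducible subgroup of $GL_d(\mathbb C)$ is *primitive* if it does not permute the summands of any nontrivial direct sum decomposition of $\mathbb C^d$. We use the following results.

**(G1)** A finite subgroup of $GL_d(\mathbb C)$ has an abelian normal subgroup of index at most $(\max\{d,71\}+1)!$ (Collins, 2007).

**(G2)** A finite primitive subgroup of $GL_d(\mathbb C)$ is generated, modulo its scalars, by at most $2\log_2d$ elements (Holt and Roney-Dougal, 2013, Theorem 1.2; see also Tracey, 2019, Theorem 1.5).

**(G3)** Up to isomorphism, at most $Q^{Cg\log Q}$ groups of order $Q$ can be generated by $g$ elements (Lubotzky, 2001).

*Proof of Lemma 4.*

*Step 1: primitive groups.* Let $\mathcal P_d$ contain one representative of each unitary conjugacy class of finite primitive subgroups of $SU(d)$. Let $P\in\mathcal P_d$. The joint eigenspaces of an abelian normal subgroup are permuted by $P$, so such a subgroup consists of scalars. The scalars of $SU(d)$ form a cyclic group of order $d$. By (G1) and (G2),
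$$\log|P|\le Cd\log(2d),$$
and $P$ is generated by at most $1+2\log_2d$ elements. A group of order $Q$ has at most $Q$ irreducible unitary representations up to unitary equivalence. Summing (G3) over the possible orders therefore gives
$$\log|\mathcal P_d|\le Cd^2\log^3(2d).$$

*Step 2: all finite groups.* For $P\in\mathcal P_d$ and $b\ge1$, let $\mathrm W(P,b)\le U(db)$ be the following group. Its elements are the $b\times b$ block matrices with one nonzero block in each block row and block column, where each such block is a unit scalar times an element of $P$. Call a subgroup of $U(k)$ *standard* if it is a block-diagonal product of groups $\mathrm W(P_i,b_i)$ with $P_i\in\mathcal P_{d_i}$ and $\sum_id_ib_i=k$.

Every finite subgroup of $U(k)$ is unitarily conjugate to a subgroup of a standard group. To see this, split its representation into orthogonal irreducible summands. By induction in stages, each summand is induced from a primitive unitary representation of a subgroup, with image $P'\le U(d)$. In a suitable orthonormal basis, the summand therefore has the block form above with blocks in $P'$. The scalar multiples of elements of $P'$ that have determinant one form a finite primitive subgroup of $SU(d)$. Conjugating all blocks by one unitary matrix turns this subgroup into a member of $\mathcal P_d$.

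There are at most $4^k$ sequences $(d_i,b_i)$. By Step 1, there are at most $\exp(Ck^2\log^3(2k))$ standard groups.

In a fixed standard group, an element is specified by a permutation of the blocks, one element of $P_i$ per block, and at most $k$ unit scalars. The discrete choices number at most $k!\prod_i|P_i|^{b_i}\le\exp(Ck\log(2k))$. So for $0<\zeta<1$ the group has a $\zeta$-net in operator norm with at most $\exp(Ck\log(2k/\zeta))$ elements.

*Step 3: models.* Given a model, change the basis so that $U_1,\dots,U_m$ lie in a standard group. The vectors $\theta$ and $\phi/\sqrt k$ then lie in the unit ball of $\mathbb C^k$, which has a $\zeta$-net of size at most $(3/\zeta)^{2k}$. Round the $m$ matrices and the two vectors to their nets. On words of length at most $2\ell$, this changes the value of the model by at most $(2\ell+2)\sqrt k\,\zeta$.

Choose $\zeta$ so that this change is at most $1/(2n)$, with equality in the bound. Two models with the same rounded description are then within $1/n$ of each other. Keeping one model for each description that occurs gives
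$$\log|\mathcal N|\le Ck^2\log^3(2k)+C(m+1)k\log(2k/\zeta)\le Ck^2\log^3(2kn).\qquad∎$$

*Proof of Lemma 5.* For $F\in\mathcal N$, put $h=F-F^*$ and
$$Z(F)=\sum_{t=1}^n\big(h(w_t)^2-2\eta_th(w_t)\big).$$
The estimate $\hat F$ minimizes $Z$, and $\mathbb EZ(F)=n\|h\|_\mu^2$. Given the past, sub-Gaussianity and $|h|\le2$ imply
$$\mathbb E\,e^{-h(w_t)^2/4+\eta_th(w_t)/2}\le\mathbb E_\mu e^{-h^2/8}\le1-\|h\|_\mu^2/16 .$$
Hence $\mathbb E\exp\big(n\|h\|_\mu^2/16-Z(F)/4\big)\le1$. Summing over $F$ and applying Jensen's inequality gives
$$\frac n{16}\mathbb E\|\hat F-F^*\|_\mu^2\le\log|\mathcal N|+\frac14\mathbb EZ(\hat F)\le\log|\mathcal N|+\frac n4\min_{F\in\mathcal N}\|F-F^*\|_\mu^2.\qquad∎$$

### The potential for adaptive sampling

*Proof of Lemma 6.* By Parseval's identity, $\sum_x|A_0(x)|^2=q/M\le2s^2$. Each update multiplies the total weight by $1+\delta^2$, which proves the first bound.

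Let $\Phi_t=\sum_x|A_t(x)|^4/\omega_t(x)$, so that $\Phi_0\le2s^2$. Condition on the past at time $t$, and let $\|\cdot\|_4$ denote the conditional $L^4$ norm. Expand
$$G(\vartheta)=\exp\left(\delta Y_t\cos\vartheta-\tfrac12\delta^2\cos^2\vartheta\right)-1=\sum_{l\in\mathbb Z}\gamma_le^{il\vartheta}.$$
Since $\mathbb EG(\vartheta)=0$ for every $\vartheta$, each $\gamma_l$ has mean zero. Differentiation gives $|G|+|G''|\le C\delta(1+|Y_t|)^2e^{|Y_t|}$. Integrating by parts twice, we obtain $\|\gamma_l\|_4\le C\delta p_l$.

Fix $x$, and write $x_l=x+l(u_t,1)$ and $A=A_{t-1}(x)$. Then
$$A_t(x)=A+X,\qquad X=\sum_l\gamma_lA_{t-1}(x_l).$$
The variable $X$ has mean zero. By the inequalities of Minkowski and Jensen,
$$4\|X\|_4^2\le C_2\delta^2\sum_lp_l|A_{t-1}(x_l)|^2$$
for an absolute constant $C_2\ge1$.

In the expansion of $|A+X|^4$ the linear term has mean zero, and $4|A||X|^3\le2|A|^2|X|^2+2|X|^4$. Therefore
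$$\mathbb E|A+X|^4\le|A|^4+8|A|^2\,\mathbb E|X|^2+3\,\mathbb E|X|^4\le\big(|A|^2+4\|X\|_4^2\big)^2 .$$

The weight $\omega_t(x)$ is determined by the past. The inequality $(\sum_i\alpha_i)^2/\sum_i\beta_i\le\sum_i\alpha_i^2/\beta_i$ now gives
$$\frac{\mathbb E|A_t(x)|^4}{\omega_t(x)}\le\frac{\big(|A|^2+C_2\delta^2\sum_lp_l|A_{t-1}(x_l)|^2\big)^2}{\omega_{t-1}(x)+\delta^2\sum_lp_l\,\omega_{t-1}(x_l)}\le\frac{|A|^4}{\omega_{t-1}(x)}+C_2^2\delta^2\sum_lp_l\frac{|A_{t-1}(x_l)|^4}{\omega_{t-1}(x_l)} .$$

For each $l$, the map $x\mapsto x_l$ is a bijection of $\mathbb Z_q^2$. Summing over $x$ shows that the conditional mean of $\Phi_t$ is at most $(1+C_2^2\delta^2)\Phi_{t-1}$. The second bound follows with $C_1=C_2^2$. ∎
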